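# How Much Weighting Is Enough: Sharp Thresholds and Optimal Rates for Link Prediction in Hyperbolic Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Link prediction heuristics discount common neighbors of high degree. We determine exactly how strong this discount must be in sparse hyperbolic random graphs with degree exponent $\tau\in(2,3)$. A non-increasing weight $f$ has non-vanishing average precision if and only if $\sum_k (f(k)k^{2-\tau})^{2\tau-3}<\infty$. Thus Common Neighbors and Adamic/Adar both collapse when $\tau<5/2$, and $1/k$ is the mildest power that works for every $\tau$. We also find the sharp threshold for three-hop paths. We then determine the limit for all algorithms. With $BN$ guesses on $N$ nodes, the best predictor finds all but $\Theta(NB^{-(\tau-2)/(3-\tau)})$ of the missing links inside observed components, and only $o(N)$ other missing links. Resource Allocation attains this rate on links that close a triangle. A parameter-free extension of it attains the rate on all links.

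## 1 Introduction

Link prediction asks which non-adjacent pairs of an observed network are joined by an unobserved edge. The classical methods score a pair by its common neighbors. One may count them (Newman, 2001), or give a neighbor of degree $k$ the weight $1/\log k$ (Adamic and Adar, 2003) or $1/k$ (Zhou et al., 2009). Similar discounts are applied to longer paths (Kovács et al., 2019).

Shi and Meyer (2026) examined this practice in the hyperbolic random graph of Krioukov et al. (2010). An approximate variance calculation, for an estimator of the angle between two nodes, led them to the weight $1/k$. Such a calculation concerns one pair at a time. A predictor, however, must rank order $N$ missing links above order $N^2$ non-edges, so even a rare misleading pattern can ruin it. Two questions remain:

*Which degree weights can predict links at all? And how close do they come to the best possible algorithm?*

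### 1.1 Main Contribution and Organization

We answer both questions at bounded average degree.

- We give a necessary and sufficient condition for a degree weight to have non-vanishing average precision (Theorem 4.1). It does not depend on dimension, temperature, average degree or the fraction of missing links.
- We show that every decreasing power weight above the threshold is optimal among all algorithms, up to constants, on links that close a triangle (Theorem 4.3).
- We find the threshold for three-hop paths, and show that $1/k$ is the mildest power that works for all path lengths (Theorem 5.1).
- We determine the optimal trade-off between guesses and recall over all missing links, and give an index that attains it (Theorem 5.2).

| Index | Weight | Non-vanishing average precision, for $\tau\in(2,3)$ |
|---|---|---|
| Common Neighbors | $1$ | iff $\tau>5/2$ |
| Adamic/Adar | $1/\log k$ | iff $\tau\ge5/2$ |
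| Resource Allocation | $1/k$ | always |
| 3-hop paths | $1$ | never |
| L3 | $1/\sqrt k$ | iff $\tau>7/3$ |
| $\ell$-hop, truncated Katz | $1/k$ | always |

**Organization of this paper.** Section 3 sets up the model. Sections 4 and 5 treat local and global indices. The proofs are in Appendices A–E.

## 2 Related Work

Sarkar et al. (2011) bounded latent distances in terms of link prediction heuristics in a Euclidean model, and motivated weights of Adamic/Adar type. Shi and Meyer (2026), the closest earlier work, carried this program to hyperbolic space and proposed the weight $1/k$ for $\ell$-hop and Katz indices. Martínez et al. (2016) tuned the exponent of $k^{-\gamma}$ empirically. These works do not characterize which weights succeed.

Kitsak et al. (2020) calculated the accuracy of hyperbolic link prediction with known coordinates. García-Pérez et al. (2020) bounded predictability by using the true connection probabilities. Hibshman and Weninger (2023) computed limits for topology-based predictors on given graphs. Our bounds give the optimal rate for a predictor that sees only the graph.

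The exponents $5/2$ and $7/3$ have appeared for other statistics of these models. The clustering function changes its decay at $5/2$ (Stegehuis et al., 2019; Fountoulakis et al., 2021). Triangle counts change order at $7/3$, which led Michielan et al. (2022) to detect geometry with inverse-degree weighted triangles.

We use the geometric inhomogeneous formulation of Bringmann et al. (2019). Revealing hubs last and climbing through hubs of increasing degree, as in Appendix E, are standard devices for such graphs; see Jorritsma et al. (2025). Our lower bounds use the standard device of giving the predictor extra information.

## 3 Preliminaries

### 3.1 Hyperbolic Random Graphs

Fix $\tau\in(2,3)$ and put
$$\rho=\tau-2,\qquad \eta=1+2\rho,\qquad \kappa=\frac{\rho}{1-\rho}.$$
Each of $N$ nodes independently receives a *mark* $(x_v,w_v)$. The position $x_v$ is uniform on a $d$-dimensional torus of volume $N$. The *popularity* $w_v\in[1,CN]$ is independent of it. Let $D(u,v)=(2\|x_u-x_v\|_\infty)^d$, the volume of the ball around $x_u$ that reaches $x_v$.

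Given the marks, the edges of a graph $G$ appear independently with probabilities $p_{uv}$ that depend only on $w_u$, $w_v$ and $D(u,v)$. We assume:

- **(W)** $\mathbb P(w\ge t)\le Ct^{-1-\rho}$ for $t\ge1$, and $\mathbb P(t\le w<2t)\ge ct^{-1-\rho}$ for $1\le t\le cN$.
- **(E)** $p_{uv}\ge c$ if $D(u,v)\le c_0w_uw_v$, and $p_{uv}\le C(w_uw_v/D(u,v))^\delta$ for a fixed $\delta>1$.

The model is a *threshold model* if in addition:

- **(T)** $p_{uv}=0$ when $D(u,v)>C_0w_uw_v$.

We take $c_0\le1\le C_0$. Throughout, $c$ and $C$ denote positive constants that depend only on the model and the index.

Consider the hyperbolic random graph with radial parameter $\alpha\in(1/2,1)$ and disk radius $R=2\log(N/\nu)$. It is the case
$$d=1,\qquad \tau=2\alpha+1,\qquad w_v=e^{(R-r_v)/2},\qquad D=N\Delta\theta/\pi .$$
Condition (W) follows from $\mathbb P(w\ge t)=\sinh^2(\alpha(R/2-\log t))/\sinh^2(\alpha R/2)$. The rule that joins nodes at distance at most $R$ satisfies (E) and (T). At temperature $T\in(0,1)$, condition (E) holds with $\delta=1/T$. For both facts see Bringmann et al. (2019, Section 7 of the arXiv version).

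### 3.2 Evaluating a Predictor

Each edge of $G$ is hidden independently with a fixed probability $q\in(0,1)$. The remaining edges form the observed graph $H$. Degrees $k_v$, neighborhoods $\Gamma(v)$ and components refer to $H$ unless stated otherwise. Let $M$ be the number of hidden links.

An index ranks the non-adjacent pairs, with ties broken arbitrarily. If the $r$-th hidden link has rank $R_r$, the average precision is
$$\mathrm{AP}=\frac1M\sum_{r=1}^M\frac r{R_r}.$$
The index **fails** if $\mathrm{AP}\to0$ in probability. It **succeeds** if $\lim_{\varepsilon\to0}\limsup_N\mathbb P(\mathrm{AP}<\varepsilon)=0$.

A *predictor* is any rule, possibly randomized and aware of the model parameters, that maps $H$ to a list $\mathcal L$ of pairs. It has *budget* $B$ if $\mathbb E|\mathcal L|\le BN$.

## 4 Local Similarity Indices

A *weight* is a non-increasing function $f:\mathbb N\to(0,\infty)$. Its index is
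$$S_f(i,j)=\sum_{u\in\Gamma(i)\cap\Gamma(j)}f(k_u).$$
Common neighbors have degree at least 2, so for Adamic/Adar we may set $f(1)=f(2)$.

### 4.1 Which Weights Succeed

**Theorem 4.1.** *Assume (W) and (E). The index $S_f$ succeeds if*
$$I(f):=\sum_{k\ge1}\big(f(k)\,k^{2-\tau}\big)^{2\tau-3}<\infty,$$
*and fails otherwise.*

The series counts misleading pairs. Two nodes of popularity $b$ at separation $D\approx bz$ share about $bz^{-\rho}$ neighbors of degree about $z$. Their score reaches order one when $b\approx z^\rho/f(z)$, and there are about $Nzb^{-\eta}$ such pairs. Summing over dyadic $z$ gives $N\,I(f)$. Appendix B proves this, and shows that no other configuration contributes more.

**Corollary 4.2.** *The weight $k^{-\gamma}$, $\gamma\ge0$, succeeds if and only if*
$$\gamma>\gamma_2:=\frac{(\tau-1)(5-2\tau)}{2\tau-3}.$$
*Common Neighbors succeeds if and only if $\tau>5/2$, and Adamic/Adar if and only if $\tau\ge5/2$.*

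Indeed, the series for $k^{-\gamma}$ converges exactly when $(\gamma+\rho)\eta>1$. At $\tau=5/2$ the Adamic/Adar series is $\sum 1/(k\log^2k)$.

Since $\gamma_2\uparrow1$ as $\tau\downarrow2$, Resource Allocation uses the smallest exponent that succeeds for every $\tau$. The synthetic experiments of Shi and Meyer have $\tau\ge2.6$, so they lie entirely above the transition at $5/2$.

### 4.2 Optimality Among All Algorithms

Call a hidden link *closing* if its ends have a common neighbor. These are the links that a local index can see.

**Theorem 4.3.**

(a) *Assume (W) and (E). For $B\ge1$ and $N\ge N_0(B)$, every predictor with budget $B$ misses at least $cB^{-\kappa}N$ closing links in expectation.*

(b) *Assume also (T). Let $f(k)=k^{-\gamma}$ with $\gamma>\max(0,\gamma_2)$, or let $\tau>5/2$ and let $f$ be strictly decreasing on $k\ge2$. For integers $K\ge2$ and $N\ge N_0(K)$, the list $\{S_f\ge f(K)\}$ has budget $CK^{1-\rho}$ and misses at most $CK^{-\rho}N$ closing links in expectation.*

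Taking $K$ of order $B^{1/(1-\rho)}$ shows that the bounds match. So a decreasing power weight either has vanishing precision or attains the optimal rate. The proof is in Appendix C.

## 5 Global Similarity Indices

### 5.1 Weighted $\ell$-hop Paths and the Katz Index

For $\ell\ge2$ define
$$S_f^\ell(i,j)=\sum_{i=v_0\sim v_1\sim\dots\sim v_\ell=j}\ \prod_{r=1}^{\ell-1}f(k_{v_r}).$$
The sum is over walks, as in the matrix formula of Katz (1953). For non-adjacent pairs and $\ell\le3$, all these walks are paths. The truncated Katz index of order $t$ is $\sum_{\ell=2}^t\beta^\ell S_f^\ell$, with fixed $\beta>0$.

**Theorem 5.1.** *Assume (W) and (E), and let $f(k)=k^{-\gamma}$ with $\gamma\ge0$.*

(a) *The index $S_f^3$ and the Katz index of order 3 succeed if*
$$\gamma>\gamma_3:=\frac{3-\tau}{\tau-1},$$
*and fail otherwise.*

(b) *If $\ell$ is even and $\gamma<1-2/\ell$, then $S_f^\ell$ and every Katz index of order at least $\ell$ fail. If $\gamma\ge1$, then every $S_f^\ell$ and every truncated Katz index succeeds.*

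The L3 index of Kovács et al. (2019) is the case $\ell=3$, $\gamma=1/2$. By (b), for every single value of $\tau$, the smallest exponent that works at all lengths is $1$. The proof is in Appendix D.

### 5.2 The Limit of Link Prediction

A positive fraction of hidden links are not closing. To reach them we enlarge each neighborhood, at a cost that is bounded in every graph.

**An extended Resource Allocation index (ERA).** For a set $U$ of non-isolated nodes, let $\operatorname{vol}U=\sum_{u\in U}k_u$. Let $Q_r(s)$ be the set of nodes joined to $s$ by a path of at most $r$ edges on which every node has degree at most $r$. For an integer $t\ge1$, obtain $\Phi_t(U)$ from $U$ by adding:

1. every non-isolated node $u$ with at least $k_u/t$ neighbors in $U$;
2. every set $Q_r(s)$ with $s\in U$, $r\ge1$ and $\operatorname{vol}Q_r(s)\le t$.

Each rule adds volume at most $t\operatorname{vol}U$. For the second rule this holds because the sets $Q_r(s)$ increase with $r$. For non-isolated $v$, put $\Gamma_t(v)=\Gamma(v)\cup\Phi_t^4(\{v\})$, where $\Phi_t^4$ is the fourth iterate. Then
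$$|\Gamma_t(v)|\le k_v+(1+2t)^4k_v\le82\,t^4k_v. \tag{1}$$
With $\varphi(t)=e^{(\log t)^2}$ and $\max\emptyset=0$, define
$$\mathrm{ERA}(i,j)=\max\Big\{\frac1{k_v\,\varphi(t)}:\ i,j\in\Gamma_t(v)\Big\}.$$
Only $t\le N^2$ matters, so ERA is computable in polynomial time. It uses no model parameters.

Call a hidden link *internal* if its ends lie in the same component of $H$, and let $M_{\rm int}$ count these links. Let $\mathrm{OPT}(B)$ be the supremum, over predictors with budget $B$, of the expected number of hidden links listed.

**Theorem 5.2.** *Assume (W), (E) and (T). For $B\ge B_0$ and $N\ge N_0(B)$,*
$$cB^{-\frac{\tau-2}{3-\tau}}N\ \le\ \mathbb EM_{\rm int}-\mathrm{OPT}(B)\ \le\ CB^{-\frac{\tau-2}{3-\tau}}N .$$
*A list of the form $\{\mathrm{ERA}\ge1/K\}$ attains the upper bound. A predictor with fixed budget lists only $o(N)$ non-internal hidden links in expectation.*

The proof is in Appendix E.

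## 6 Conclusion

Weighting matters because, without enough of it, a superlinear number of non-edges outrank almost all missing links. The series $I(f)$ decides when this happens. Above the threshold, simple indices attain the best rate available to any algorithm.

Our results are asymptotic and do not identify optimal constants. The exact thresholds for $\ell\ge4$ and the optimal rate at positive temperature remain open.

## Appendix A: Basic Estimates

*Dyadic* numbers are $1,2,4,\dots$. We write $f(t)=f(\lceil t\rceil)$ for real $t>0$. To *pin* a bounded set of nodes is to condition on their marks, and possibly on the states (observed, hidden or absent) of pairs among them. The other nodes remain independent.

Since $D^{1/d}$ is a metric, $D(u,v)\le2^d\max(D(u,y),D(y,v))$. Put $c_1=2^{-d}c_0$. By (W) and (E),
$$\int p_{uv}\,dx_u\le Cw_uw_v,\qquad \mathbb E[w;\,w\ge z]\le Cz^{-\rho}\quad(z>0). \tag{2}$$
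Two consequences will be used repeatedly:

- A pinned node $v$ has on average at most $Cw_vz^{-\rho}$ unpinned $G$-neighbors of popularity at least $z$.
- On average, at most $CN(ab)^{-\rho}$ edges of $G$ have ends of popularities at least $a$ and $b$.

**Lemma A.1.** *For a pinned node $v$,*
$$\mathbb P(k_v<cw_v)\le e^{-cw_v},\qquad \mathbb P(\deg_Gv>t)\le e^{-3t}\quad\text{for }t\ge Cw_v .$$
*Hence $\mathbb E\max(k_v,1)^p\le C_pw_v^p$ for every real $p$. Without pinning, for $K>0$ and any random set $U$,*
$$\mathbb E\sum_vk_v^2\mathbf 1_{k_v\le K}\le CNK^{1-\rho}, \tag{3}$$
$$\mathbb E\sum_{v\in U}\deg_Gv\le K\,\mathbb E|U|+CNK^{-\rho}. \tag{4}$$

*Proof.* In both $G$ and $H$, the number of unpinned neighbors of $v$ is binomial with mean of order $w_v$. The upper bound on the mean is (2). The lower bound comes from nodes of popularity below 2 with $D\le c_0w_v$. Chernoff bounds give the first claims. With (W) they give $\mathbb P(\deg_Gv>t)\le Ct^{-1-\rho}$ without pinning, which implies (3) and (4). ∎

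**Lemma A.2.** *Let $u,u'$ be pinned, possibly equal, with $w_u\ge w_{u'}$. Let $1\le z\le cN$ and $D(u,u')\le c_1zw_u$. Put $\mu=\min(N,zw_{u'})z^{-1-\rho}$. With probability at least $1-e^{-c\mu}-e^{-z}/4$, the nodes $u,u'$ have at least $c\mu$ common neighbors of degree at most $C_1z$.*

*Proof.* Consider unpinned nodes $y$ with $w_y\in[z,2z)$ and $D(y,u')\le c_1zw_{u'}$. They satisfy $D(y,u)\le c_0zw_u$, so each is a common neighbor with probability at least $c$. The number of common neighbors obtained this way is binomial with some mean $\lambda\ge c\mu$. It is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.

By Lemma A.1, each of them has degree above $C_1z$ with conditional probability at most $e^{-z}/16$, if $C_1$ is large. By Markov's inequality, more than $\lambda/4$ of them do so with probability at most $e^{-z}/4$. ∎

**Lemma A.3.** *Let $X$ be a function of the states of all pairs. Suppose that changing only pairs at one node $v$, turning $G$ into $G'$, changes $X$ by at most $C(1+\deg_Gv+\deg_{G'}v)$. Then $(X-\mathbb EX)/N\to0$ in probability.*

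*Proof.* Generate the state of each pair from the marks and an independent uniform variable. At step $v$, expose the mark of $v$ and the variables of the pairs $uv$ with $u<v$. Resampling this input changes only pairs at $v$. So for $p=1+\rho/2$, the Doob martingale differences of $X$ satisfy $\mathbb E|\Delta_v|^p\le C$.

For martingale differences and $1\le p\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\Delta_v|^p\le2\sum\mathbb E|\Delta_v|^p$. Thus $\mathbb E|X-\mathbb EX|^p\le CN$. ∎

In particular, $M$ and $|E(H)|$ lie between $cN$ and $CN$ with high probability.

Now let $S$ be a finite positive combination of the indices $S_f^\ell$. Let $X(s)$ count the pairs, adjacent or not, with $S\ge s$. Define $X_K(s)$ in the same way, using only walks whose inner nodes have degree at most $K$.

**Lemma A.4.**

(a) *If $\mathbb EX(s)=O(N)$ for some $s$, then $S$ succeeds.*

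(b) *If $\sup_K\liminf_N\mathbb EX_K(s)/N=\infty$ for every $s$, then $S$ fails.*

*Proof.* (a) Choose a length $\ell$ that occurs in $S$. Let $F$ consist of enough internally disjoint $\ell$-edge paths between two terminals that the terminals score at least $s$. Count the components of $H$ that are copies of $F$ and whose terminals form a hidden link.

On average there are $\Omega(N)$ sets of $|F|$ nodes with popularities below 2 and pairwise $D\le c_0$. Each set has the required pattern with probability bounded below. It has no further neighbor with probability at least $(1-C/N)^N$. By Lemma A.3, with high probability there are at least $cN$ such components. Then $\mathrm{AP}\ge(cN)^2/(2MX(s))$, and Markov's inequality for $X(s)$ proves (a).

(b) We first apply Lemma A.3 to $X_K(s)$. A change at $v$ affects only walks having an inner node that is $v$ or an old or new neighbor of $v$. Each node is inner on at most $C_K$ counted walks. So the lemma applies, and $X(s)/N\to\infty$ in probability for every $s$.

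Next we show that hidden links rarely score highly. Let $\ell$ be the largest length in $S$. Let $U_0$ be the set of nodes of $G$-degree above $t$, and let $U_{r+1}$ be $U_r$ together with its $G$-neighbors. By induction using (4), on average at most $\varepsilon(t)N$ edges of $G$ meet $U_\ell$, where $\varepsilon(t)\to0$ as $t\to\infty$. Every other hidden link has score at most $Ct^\ell$.

Hence the number $M(s)$ of hidden links scoring at least $s$ satisfies $\lim_{s\to\infty}\limsup_N\mathbb EM(s)/N=0$. Finally, with high probability,
$$\mathrm{AP}\le\frac{M(s)}M+\frac M{X(s)-|E(H)|}.$$
Let $N\to\infty$ and then $s\to\infty$. ∎

## Appendix B: Proof of Theorem 4.1

### B.1 A Convergent Series Gives Success

**Proposition B.1.** *For every non-increasing $g:\mathbb N\to(0,1]$,*
$$\mathbb E\,\#\{\text{pairs with }S_g\ge3\}\le CN\,I(g),$$
*with $C$ independent of $g$. If $\tau>5/2$, the expected number of pairs with at least two common neighbors is $O(N)$.*

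*Proof.* Order each pair so that $w_i\ge w_j$. Assign it the dyadic class $(b,y)$, where $w_j\in[b,2b)$ and $y$ is the least dyadic number with $D(i,j)\le yw_i$. The expected number of pairs in this class is at most
$$N\,\mathbb P(w\ge b)\;y\,\mathbb E[w;w\ge b]\le CNyb^{-\eta}. \tag{5}$$

Pin such a pair. Let $\lambda(z)$ be its expected number of common neighbors with popularity in $[z,2z)$. We claim that
$$\lambda(z)\le Cbz^{-\rho}\min\{1,(z/y)^\delta\}. \tag{6}$$
The bound $Cbz^{-\rho}$ follows from (2) applied to $j$. If $y>1$, then $D(i,j)>yw_i/2$. So every node $u$ has $D(u,i)\ge cyw_i$ or $D(u,j)\ge cyw_i$.

- In the first case $p_{ui}\le C(z/y)^\delta$. Integrating $p_{uj}$ gives (6).
- In the second case $p_{uj}\le C(zw_j/(yw_i))^\delta$. Integrating $p_{ui}$ gives a further factor $Cw_iz^{-\rho}$. Then (6) follows from $w_i(w_j/w_i)^\delta\le w_j$.

Suppose that $S_g(i,j)\ge3$. All terms of this sum are at most 1. So the sum of $g(k_u)g(k_{u'})g(k_{u''})$ over ordered triples of distinct common neighbors is at least $S_g(S_g-1)(S_g-2)\ge6$.

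Pin such a triple as well. By Lemma A.1, if $w_u\in[z,2z)$, the conditional $L^3$ norm of $g(k_u)$ is at most
$$\bar g(z):=g(cz)+g(1)e^{-cz}.$$
Given the marks of $i$ and $j$, distinct nodes are common neighbors independently. Hölder's and Markov's inequalities therefore give
$$\mathbb P(S_g(i,j)\ge3)\le C\min\{1,(b\Psi(y))^3\},\qquad \Psi(y)=\sum_{z}z^{-\rho}\bar g(z)\min\{1,(z/y)^\delta\}.$$
Since $0<\eta<3$, we have $\sum_bb^{-\eta}\min\{1,(b\Psi)^3\}\le C\Psi^\eta$. By (5), the expected count is at most $CN\sum_yy\Psi(y)^\eta$.

On the dyadic scale, $y^{1/\eta}\Psi(y)$ is the convolution of $z^{1/\eta-\rho}\bar g(z)$ with the kernel $t^{1/\eta}\min\{1,t^{-\delta}\}$, $t\in2^{\mathbb Z}$. This kernel is summable because $0<1/\eta<\delta$. Young's inequality and monotonicity of $g$ yield
$$\sum_yy\Psi(y)^\eta\le C\sum_zz\,(z^{-\rho}\bar g(z))^\eta\le C\,I(g).$$

For the second claim, (6) gives $\sum_z\lambda(z)\le Cby^{-\rho}$. Two common neighbors thus occur with probability at most $Cb^2y^{-2\rho}$. By (5) the expected count is at most $CN\sum_{b,y}(by)^{1-2\rho}$, which is $O(N)$ when $\rho>1/2$. ∎

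If $I(f)<\infty$, apply the proposition to $g=f/f(1)$ and use Lemma A.4(a).

### B.2 A Divergent Series Gives Failure

Normalize $f(1)=1$ and fix $s$. For dyadic $z$ and a large constant $L$, put
$$b=b(z)=\frac{Lz^\rho}{f(C_1z)}.$$
Consider pairs with both popularities in $[b,2b)$ and with $c_1zb/2<D\le c_1zb$. For fixed $z$ and large $N$, their expected number is at least $cNzb^{-\eta}$. The product $zb(z)$ at least doubles when $z$ doubles, so different scales give disjoint sets of pairs.

Lemma A.2 applies to each such pair with $\mu\ge L/f(C_1z)\ge L$. With probability at least $1/2$, its common neighbors of degree at most $C_1z$ contribute at least $cL$ to its score. Choose $L$ so that $cL\ge s$. Then
$$\liminf_N\frac{\mathbb EX_K(s)}N\ge cL^{-\eta}\sum_{z\le K/C_1}z\big(f(C_1z)z^{-\rho}\big)^\eta .$$
If $I(f)=\infty$, the right side is unbounded in $K$ by Cauchy condensation. Lemma A.4(b) completes the proof. ∎

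## Appendix C: Proof of Theorem 4.3

In lower bounds for predictors, we include the predictor's independent random seed in every conditioning.

### C.1 The Lower Bound

Let $K\ge2$. Call $(i,j,h)$ *special* if:

- $w_i,w_j<2$ and $w_h\in[K,2K)$;
- the $G$-neighbors of $i$ are exactly $j$ and $h$;
- $ij$ is hidden, while $ih$ and $jh$ are observed.

Then $ij$ is closing. Each node is the first entry of at most one special triple, so each link arises from at most two.

Restrict to $D(i,j)\le c_1$ and $D(i,h)\le c_1K$. The three pairs then have the required states with probability at least $c$. The node $i$ has no other $G$-neighbor with probability at least $(1-C/N)^N$. So the expected number of special triples is at least $c_2NK^{-\rho}$.

Define
$$Z_{ih}=N\,\mathbb P\big(\Gamma(i)=\{h\}\mid\text{marks of all nodes other than }i\big).$$
By this definition, the expected number of special triples with $Z_{ih}<\varepsilon K$ is at most
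$$N^2\,\mathbb P(w\ge K)\,\varepsilon K/N\le C\varepsilon NK^{-\rho}.$$

Now condition on $H$ and on the marks of all nodes other than $i$. This determines $\mathcal L$. Given those marks, the edges away from $i$ are independent of the mark of $i$ and of the pairs at $i$. Suppose that $\Gamma(i)=\{h\}$, $w_j<2$ and $Z_{ih}\ge\varepsilon K$. By Bayes' rule and (2), the conditional probability that $w_i<2$ and $ij$ is hidden is at most
$$\frac{C/N}{Z_{ih}/N}\le\frac C{\varepsilon K}.$$
Hence the expected number of special triples whose link is listed is at most
$$C\varepsilon NK^{-\rho}+\frac{CBN}{\varepsilon K}.$$
Choose $\varepsilon$ small, and then $K=(C'B)^{1/(1-\rho)}$ with $C'$ large, so that each term is at most $c_2NK^{-\rho}/4$. On average at least $c_2NK^{-\rho}/4=cNB^{-\kappa}$ closing links are missed. ∎

### C.2 The Upper Bound

**Budget.** Let $f(k)=k^{-\gamma}$. A listed pair either has a common neighbor of degree at most $3^{1/\gamma}K$, or has $S_g\ge3$ for $g(k)=\min\{1,3(K/k)^\gamma\}$. By (3), the first type contributes at most $CNK^{1-\rho}$ pairs on average. For the second type, $(\gamma+\rho)\eta>1$ gives
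$$I(g)\le\sum_{k\le K}k^{-\rho\eta}+CK^{1-\rho\eta}\le CK^{1-\rho},$$
and Proposition B.1 applies.

Now let $\tau>5/2$ and let $f$ be strictly decreasing. A listed pair has two common neighbors, or one of degree at most $K$. The same two estimates apply.

**Missed links.** Pin a hidden link with $w_i\ge w_j\in[b,2b)$ and $b\le K$. By (T), Lemma A.2 applies with $z=2C_0b/c_1$. So for a constant $C_2\ge2$,
$$\mathbb P(i,j\text{ have no common neighbor of degree}\le C_2b)\le2e^{-cb^{1-\rho}}. \tag{7}$$
This remains true if a further node is pinned.

On average, at most $CNK^{-2\rho}$ links have $b>K/C_2$. Any other missed closing link satisfies the event in (7), and $j$ has a neighbor $h$ of degree above $K$. Take a union bound over $h$, pinning it.

- Nodes with $w_h\ge K/C$ contribute at most $CbK^{-\rho}e^{-cb^{1-\rho}}$, by (2) and (7).
- Nodes with $w_h<K/C$ contribute at most $Cbe^{-3K}$, by (2) and Lemma A.1.

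Multiply by the expected number $CNb^{-2\rho}$ of links in the class and sum over dyadic $b\le K$. The total is at most $CNK^{-\rho}$. ∎

## Appendix D: Proof of Theorem 5.1

**Success for $\ell=3$.** Since $\gamma>\gamma_3=(1-\rho)/(1+\rho)$, we can choose $\sigma\in(0,\rho)$ with $\gamma':=\gamma(1+\sigma)>1-\rho$. A non-adjacent pair is joined by at most $k_ik_j$ three-edge paths. By Hölder's inequality,
$$S_f^3(i,j)^{1+\sigma}\le(k_ik_j)^\sigma\sum_{i\sim u\sim v\sim j}(k_uk_v)^{-\gamma'}.$$
Pin the four nodes. Hölder's inequality and Lemma A.1 let us replace degrees by popularities, at the cost of a constant. Integrating the positions along the path with (2) gives
$$\mathbb E\sum_{i\not\sim j}S_f^3(i,j)^{1+\sigma}\le CN\,(\mathbb Ew^{1+\sigma})^2(\mathbb Ew^{2-\gamma'})^2=O(N),$$
since both exponents are below $1+\rho$. There are $O(N)$ adjacent pairs on average, so Lemma A.4(a) applies. For the Katz index of order 3, combine this bound with Proposition B.1 and $\gamma_3>\gamma_2$.

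**Failure for $\ell=3$.** Scores increase as $\gamma$ decreases, so it suffices to verify the hypothesis of Lemma A.4(b) at $\gamma=\gamma_3$. Fix $L$, let $z$ be large, and put $b=Lz^\gamma\in[2,z/2]$. Consider triples $(i,u,j)$ with
$$w_i<2,\quad w_u\in[z,2z),\quad w_j\in[b,2b),\quad D(i,u),D(j,u)\le c_1z,\quad i\sim u .$$
Their expected number is at least $cNz^{1-\rho}b^{-1-\rho}=cL^{-1-\rho}N$. Given such a triple, with probability at least $1/2$ all of the following hold:

- $k_u\le Cz$, by Lemma A.1.
- The nodes $u,j$ have at least $cb$ common neighbors of degree at most $C_1$, by Lemma A.2 at scale 1.
- The node $u$ is the only one with popularity in $[z,2z)$ and $D(i,u)\le c_1z$. This fails with probability $O(z^{-\rho})$.

The first two properties give $(i,j)$ a score of at least $cbz^{-\gamma}=cL$, using only inner degrees $O(z)$. The third ensures that each pair is counted once.

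Take $L$ so large that $cL\ge s$. Use infinitely many scales $z$ whose intervals $[b,2b)$ are disjoint. Each contributes $cL^{-1-\rho}N$ new pairs on average, so the hypothesis of Lemma A.4(b) holds. It then also holds for every positive combination that contains $S_f^3$.

**Failure for $\ell=2r$.** Take triples as above, but with $w_j<2$ and with both $i$ and $j$ adjacent to $u$. Their expected number is at least $cNz^{1-\rho}$. With probability at least $1/2$, the first and third properties hold and $u$ has at least $cz$ neighbors of degree at most $C_1$. The last claim is Lemma A.2 with $u'=u$.

The walks $i,u,y_1,u,\dots,y_{r-1},u,j$ through these neighbors give a score of at least $cz^{r-1-\gamma r}$. If $\gamma<1-1/r$, this tends to infinity with $z$. Each pair is counted at most twice and $z^{1-\rho}\to\infty$, so Lemma A.4(b) applies. Again it applies to every combination containing this term.

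**Success for $\gamma\ge1$.** Summing over a walk from its last step backward gives $\sum_jS_f^\ell(i,j)\le k_i$. Hence $\mathbb EX(1)=O(N)$ for every finite combination, and Lemma A.4(a) applies. ∎

## Appendix E: Proof of Theorem 5.2

Call a component of $H$ *$m$-small* if it has fewer than $m^4$ nodes, all of popularity below $m$.

### E.1 A Structural Lemma

**Lemma E.1.** *There are integers $A\ge8$ and $m_0$ with the following property. Let $m\ge m_0$ be an integer and $N\ge N_0(m)$. Pin a hidden link $ij$ with $w_j\le\min(w_i,m)$, and possibly one further node. With probability at least $1-Ce^{-m^c}$, at least one of the following holds:*

(i) *The component of $i$ or of $j$ is $m$-small.*

(ii) *For $t=m^A$, some node $v$ satisfies $D(v,j)\le tw_v$, $k_v\le tw_v$ and $i,j\in\Gamma_t(v)$.*

*For an internal link, (i) implies (ii).*

*Proof.* For the last claim take $v=j$. Its component is $Q_{m^4}(j)$, which has volume at most $m^8$.

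For the main claim put
$$L=m^{4d+3},\qquad\Lambda=L^{2d+5},\qquad t=\Lambda^3 .$$
Call $u$ *visible* if $D(u,j)\le\Lambda w_u$. The expected number of visible nodes is $O(\Lambda)$.

**Step 1: regularity.** Let $C_3$ be the constant fixed in Step 3. Except with probability $C\Lambda^2e^{-cm^{1-\rho}}$, the following hold.

- **(R1)** At most $\Lambda^2$ nodes are visible, and each satisfies $cw_u-m\le k_u\le Cw_u+m$.
- **(R2)** Every visible $u$ with $m\le w_u<L$ has a neighbor with popularity in $[2w_u,4w_u)$.
- **(R3)** Any two visible nodes with $w_u\ge w_{u'}\ge L$ and $D(u,u')\le C_3Lw_u$ have at least $w_{u'}/L^3$ common neighbors of degree at most $L^2$.
- **(R4)** For every visible $u$, at most $m$ nodes $y$ have $w_y<m$ and $D(y,u)\le2^dc_0$.

The bound on the number of visible nodes is a Chernoff bound. The other statements are union bounds over visible nodes or pairs, which we pin. For the degrees in (R1), use Lemma A.1. The relevant binomial variables have mean at least $cw_u^{1-\rho}$ in (R2) and mean $O(1)$ in (R4). For (R3), use Lemma A.2 with $z=C_3L/c_1$, for which $\mu\ge c\max(L^{1-\rho},w_{u'}/L^2)$.

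**Step 2: reaching popularity $m$.** Let $e\in\{i,j\}$ have $w_e<m$. Reveal which nodes have popularity below $m$, their marks, and the subgraph of $H$ on them.

Suppose that the component of $e$ in this subgraph has at least $m^4$ nodes. Choose a connected set $Y\ni e$ of exactly $m^4$ of them. By (T) they are visible. Either (R4) already fails on the revealed nodes, or the balls $\{D(\cdot,y)\le c_0\}$, $y\in Y$, cover volume at least $c_0m^3$.

With probability $1-o(1)$ there are at least $cNm^{-1-\rho}$ unpinned nodes of popularity at least $m$. Their positions are still independent and uniform. In the covering case, each is adjacent to $Y$ with probability at least $cm^3/N$. So one of them is adjacent to $Y$, except with probability $e^{-cm}$.

Discard these exceptional events and suppose that (i) fails. Then each $e\in\{i,j\}$ is joined to a node $u$ with $w_u\ge m$ by a path of at most $m^4$ edges, whose other nodes have popularity below $m$. If $w_e\ge m$, the path has no edges. By (T) and the triangle inequality for $D^{1/d}$, every node $y$ on the path satisfies
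$$D(y,j)\le Cm^{4d+2}w_y\le Lw_y .$$

**Step 3: climbing.** If $w_u<L$, extend the path using (R2) until the popularity first reaches $L$. The step from a node of popularity $w<L$ has $D\le4C_0w^2$, and these popularities at least double. So all new nodes satisfy $D(\cdot,j)\le CL^2$. In particular they are visible, which justifies each use of (R2).

Call the final node the *anchor* $u_e$. It satisfies $w_{u_e}\ge L$ and $D(u_e,j)\le CLw_{u_e}$. Let $C_3$ be $2^d$ times this constant $C$, which does not depend on (R3).

The path has at most $L^2$ edges. Its nodes other than the anchor have popularity below $L$ and satisfy $D(\cdot,j)\le CL^2$. By (R1) they have degree at most $L^2$.

**Step 4: joining the anchors.** Let $v$ be the more popular anchor and $u'$ the other. Then $D(v,u')\le C_3Lw_v$. If $u'\ne v$, the common neighbors given by (R3) lie in $\Phi_t(\{v\})$. By (R1), there are at least $w_{u'}/L^3\ge k_{u'}/t$ of them. Thus both anchors lie in $\Phi_t^2(\{v\})$.

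Suppose that $e\ne u_e$, and let $s$ be the node preceding $u_e$ on its path. Then $s\in\Phi_t^3(\{v\})$ and $e\in Q_{L^2}(s)$. It remains to bound the volume of this set.

Follow a path from $s$ with at most $L^2$ edges and all degrees at most $L^2$. We show inductively that its nodes are visible and have popularity at most $CL^2$. If this holds so far, each edge so far has $D\le CL^4$. The current node therefore has $D(\cdot,j)\le CL^{2d+4}$. By (T), the next node $y$ has
$$D(y,j)\le C\max(L^{2d+4},L^2w_y)\le\Lambda w_y .$$
So $y$ is visible, and (R1) gives $w_y\le CL^2$.

Hence $\operatorname{vol}Q_{L^2}(s)\le L^2\Lambda^2\le t$, and $e\in\Phi_t^4(\{v\})$. The other conditions in (ii) follow from Step 3 and (R1). ∎

### E.2 ERA Attains the Rate

By (1) and (3), the list $\{\mathrm{ERA}\ge1/K\}$ has expected size at most
$$CNK^{1-\rho}\sum_{t\ge1}t^8\varphi(t)^{-(1-\rho)}\le CNK^{1-\rho}.$$
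We show that it misses at most $CNK^{-\rho}$ internal links on average. We may take $m_0$ dyadic and $K\ge m_0$.

Consider hidden links with $w_i\ge w_j\in[b,2b)$. Those with $b>K/C_2$ contribute at most $CNK^{-2\rho}$. For the others, consider this sequence of events:

- First, the event that $i,j$ have a common neighbor of degree at most $C_2b$.
- Then, for increasing dyadic $m$ with $\max(2b,m_0)\le m\le K$, the event $\mathcal G_m$ that (i) or (ii) of Lemma E.1 holds.

By (7) and Lemma E.1, the event preceding $\mathcal G_m$ fails with probability at most $Ce^{-m^c}$, even if a further node is pinned.

A missed link fails the first event, since $\Gamma(v)\subseteq\Gamma_1(v)$. It fails the last event with probability at most $Ce^{-(K/2)^c}$. Otherwise there is an $m$ such that $\mathcal G_m$ holds and its predecessor fails.

If the link is internal, (ii) then supplies a node $v$. Since the link is missed, $k_v\varphi(m^A)>K$. Therefore
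$$w_v>K_m:=\frac K{m^A\varphi(m^A)},\qquad D(v,j)\le m^Aw_v .$$
If $v\in\{i,j\}$, then $w_i>K_m$, which holds for at most $CNK_m^{-\rho}$ links on average. Otherwise pin $v$. By (2), each link has on average at most $Cm^AK_m^{-\rho}$ candidates for $v$.

Each $m$ arises from at most $\log_2m$ values of $b$. So these cases contribute at most
$$CNK^{-\rho}\sum_m(\log m)\,m^{2A}\varphi(m^A)\,e^{-m^c}\le CNK^{-\rho}.$$
Choosing $K=(B/C)^{1/(1-\rho)}$ proves the upper bound in Theorem 5.2.

### E.3 Links Between Components Are Unpredictable

Fix $m\ge m_0$. Alternative (ii) of Lemma E.1 implies that the link is internal. So, by that lemma and (2), all but $CNm^{-\rho}$ non-internal hidden links, on average, have the following form: $i$ lies in an $m$-small component $Y$, while $j\notin Y$ and $w_j\le m$.

For a fixed set $Y$ of fewer than $m^4$ nodes, let $\mathcal F_Y$ record:

- all popularities;
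- the positions of the nodes outside $Y$;
- the differences between positions inside $Y$;
- the states of all pairs inside $Y$ and of all pairs outside $Y$.

By translation invariance, the common translation of $Y$ is uniform given $\mathcal F_Y$. Put
$$Z_Y=\mathbb P(\text{no observed edge leaves }Y\mid\mathcal F_Y).$$

The event that $H[Y]$ is connected with all popularities below $m$ is $\mathcal F_Y$-measurable. Counting spanning trees with (2), it holds for at most $C_mN$ sets on average. So the expected number of $m$-small components with $Z_Y<\varepsilon$ is at most $\varepsilon C_mN$. By (4), on average at most $\psi_m(\varepsilon)N$ hidden links meet them, where $\psi_m(\varepsilon)\to0$ as $\varepsilon\to0$.

Now let $Z_Y\ge\varepsilon$. Condition on $\mathcal F_Y$ and on no observed edge leaving $Y$. This determines $H$, and hence $\mathcal L$. By (2), a pair of the above form is hidden with conditional probability at most $Cm^2/(\varepsilon N)$. Each node lies in exactly one component, so the expected number of such listed hidden links is at most $CBm^2/\varepsilon$.

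In total, a predictor with budget $B$ lists on average at most
$$CNm^{-\rho}+\psi_m(\varepsilon)N+CBm^2/\varepsilon$$
non-internal hidden links. Divide by $N$ and let $N\to\infty$, then $\varepsilon\to0$, then $m\to\infty$. The count is $o(N)$, uniformly over predictors.

Closing links are internal, so Theorem 4.3(a) now gives
$$\mathrm{OPT}(B)\le\mathbb EM_{\rm int}-cB^{-\kappa}N+o(N).$$
This proves the lower bound in Theorem 5.2. ∎

## References

- L. Adamic and E. Adar. Friends and neighbors on the Web. *Social Networks*, 2003.
- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 1965.
- K. Bringmann, R. Keusch and J. Lengler. Geometric inhomogeneous random graphs. *Theoretical Computer Science*, 2019. arXiv:1511.00576.
- N. Fountoulakis, P. van der Hoorn, T. Müller and M. Schepers. Clustering in a hyperbolic model of complex networks. *Electronic Journal of Probability*, 2021.
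- G. García-Pérez, R. Aliakbarisani, A. Ghasemi and M. Á. Serrano. Precision as a measure of predictability of missing links in real networks. *Physical Review E*, 2020.
- J. Hibshman and T. Weninger. Inherent limits on topology-based link prediction. arXiv:2301.08792, 2023.
- J. Jorritsma, J. Komjáthy and D. Mitsche. Cluster-size decay in supercritical kernel-based spatial random graphs. *Annals of Probability*, 2025.
- L. Katz. A new status index derived from sociometric analysis. *Psychometrika*, 1953.
- M. Kitsak, I. Voitalov and D. Krioukov. Link prediction with hyperbolic geometry. *Physical Review Research*, 2020.
- I. Kovács et al. Network-based prediction of protein interactions. *Nature Communications*, 2019.
- D. Krioukov, F. Papadopoulos, M. Kitsak, A. Vahdat and M. Boguñá. Hyperbolic geometry of complex networks. *Physical Review E*, 2010.
- V. Martínez, F. Berzal and J.-C. Cubero. Adaptive degree penalization for link prediction. *Journal of Computational Science*, 2016.
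- R. Michielan, N. Litvak and C. Stegehuis. Detecting hyperbolic geometry in networks: why triangles are not enough. *Physical Review E*, 2022.
- M. Newman. Clustering and preferential attachment in growing networks. *Physical Review E*, 2001.
- P. Sarkar, D. Chakrabarti and A. Moore. Theoretical justification of popular link prediction heuristics. *IJCAI*, 2011.
- J. Shi and D. A. Meyer. Why weighting matters: a theoretical perspective on link prediction heuristics. arXiv:2610.25686, 2026.
- C. Stegehuis, R. van der Hofstad and J. van Leeuwaarden. Scale-free network clustering in hyperbolic and other random graphs. *Journal of Physics A*, 2019.
- T. Zhou, L. Lü and Y.-C. Zhang. Predicting missing links via local information. *European Physical Journal B*, 2009.
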